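\documentclass[11pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage[bf,sf]{titlesec}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\newcommand{\myparatight}[1]{\smallskip\noindent{\bf {#1}.}}
\newcommand{\name}{ProbeGate}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vs}{\mathbf{s}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{\bfseries \name{}: Provably Limiting Poisoned Retrievals in\\ RAG Knowledge Databases with a Trusted Random Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
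An attacker who can add documents to the knowledge database of a retrieval-augmented generation (RAG) system can fill the retrieved context with them. Cleaning the database in advance costs nothing at query time, but existing cleaners carry no guarantee against adaptive attackers. We propose \name{}, a cleaner with such a guarantee. It assumes that each benign document is independently marked as trusted with probability $\rho\le 1/2$, that malicious documents are never marked, and that the defender can sample user questions and run the retriever. The corpus, the retriever, and the number of malicious documents among the $T$ submitted are arbitrary. For all but an expected $\nu$-fraction of questions, the top $N$ results contain at most $\eta N+O(\log(T/(\eta\nu))/(\rho\eta))$ malicious documents, for every $N$. The expected number of benign documents removed is at most $\nu$ plus $4/\eta$ times the expected number of malicious ones removed. The expected running time is polynomial in $T$ and $1/\nu$.

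We also prove two limits on protecting \emph{every} question in a set $Q$. First, for large $T$ and $|Q|$, the best worst-case malicious share is $\Theta(\min\{1,\sqrt{\log|Q|/(\rho N)}\})$, and \name{} attains it. Second, under subexponential hardness of Learning with Errors, no polynomial-time cleaner with a vanishing false positive rate protects every question, even for $n$ standard Gaussian embeddings and dot-product retrieval. An attacker can insert $o(n)$ pseudorandom embeddings and keep a $1-o(1)$ share of the results for a random target, in a regime where a quasi-polynomial-time cleaner reduces that share to $o(1)$.
\end{abstract}

\section{Introduction}

A RAG system~\citep{lewis} answers a question by passing the $N$ highest-ranked documents of a \emph{knowledge database} to a large language model (LLM). When the database accepts content from open sources, an attacker can submit \emph{malicious documents} that rank highly for a \emph{target question} and steer the answer~\citep{zou}.

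Certified defenses limit the damage when only a few of the retrieved documents are malicious~\citep{xiang,tan}. They take that condition as a hypothesis, and an attacker can violate it by submitting more documents. \citet{jin} proposed to clean the database itself. Their method, CleanBase, looks at documents jointly and removes cliques of unusually similar ones. It works well against many existing attacks. However, they report that an attacker who spreads the documents apart raises its average false negative rate to 96\%, and they note that it has no provable security guarantee. Later work argues that filtering at ingestion cannot stop coordinated attacks at all~\citep{pathak}. This leaves a basic question: \emph{can a cleaner that does not know the target question keep the malicious share of the results small against every attacker, and at what cost?}

\myparatight{Our work} We answer this question for a defender who holds a trusted random sample of the benign documents. Some information of this kind is needed, since otherwise an attack can be an exact geometric copy of a benign topic.

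Our cleaner, \name{}, keeps the idea of judging documents jointly, but it uses a signal that the attacker cannot avoid. Documents that take over a question must be retrieved together, however dissimilar they are, and the set they fill then has too few trusted documents. \name{} gives every such set a weight that grows exponentially with this shortage. It tests each document against freshly sampled questions and rejects it with a probability determined by the weights it meets. The weights are never stored, so the question space may be infinite. The proof uses no property of the embedding space. It also holds online, against an attacker who sees the whole database and all of the cleaner's past random choices.

\name{} has two costs. To protect all but a $\nu$-fraction of questions, it needs $N$ to grow like $\log(1/\nu)$, and its running time grows like $1/\nu$. We show that the first cost is unavoidable. Under a cryptographic assumption, we show that the second cannot be made polylogarithmic in $1/\nu$, even when the benign distribution is a known standard Gaussian. That result applies to every efficient cleaner, including any refinement of similarity-graph analysis.

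Our contributions are the following.
\begin{itemize}[leftmargin=2.5em, itemsep=1.5pt, parsep=0pt, topsep=1.5pt]
\item Given a trusted random sample, sampled questions and access to the retriever, we bound the malicious share of the results for almost all questions in expected polynomial time. The bound holds for every corpus, retriever and adaptive attacker (Theorem~\ref{thm:main}).
\item We determine the best worst-case share up to a constant factor when every question in a sufficiently large finite set must be protected (Corollary~\ref{cor:all} and Theorem~\ref{thm:lower}).
\item Assuming subexponential hardness of Learning with Errors (LWE), we construct an attack on Gaussian embeddings that defeats every polynomial-time cleaner with a vanishing false positive rate, although a quasi-polynomial-time cleaner stops it (Theorem~\ref{thm:lwe}).
\end{itemize}
These results are theoretical. With our constants, the guarantee needs $N$ far above current practice (Section~\ref{sec:discussion}).

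\section{Related Work}

\subsection{Attacks on Knowledge Databases}
PoisonedRAG~\citep{zou} targets individual questions, and GASLITE~\citep{gaslite} targets distributions of questions. CamoDocs~\citep{jung} and DiPoison~\citep{dipoison} disperse their embeddings to evade clustering defenses. Our threat model allows all of these strategies.

\subsection{Defenses}
\myparatight{Defenses after retrieval} RobustRAG~\citep{xiang}, ReliabilityRAG~\citep{shen}, PRA-RAG~\citep{tan} and RAGSentinel~\citep{quan} prove guarantees under assumptions on the retrieved set, such as a bound on its malicious part or a separation between malicious and benign documents. Theorem~\ref{thm:main} is complementary, because a bound on the malicious part is its conclusion.

\myparatight{Defenses before retrieval} The error bounds for CleanBase~\citep{jin} depend on the similarity distribution of the malicious documents, which the attacker controls. \citet{heart} retrain the retriever to raise the number of insertions that an attack needs. \citet{pathak} bound the advantage of an ingestion-time test by the total variation distance between malicious and legitimate batches, and give experimental evidence that this distance is small. Their experiments use small $N$ and no trusted sample of the incoming documents, so they are consistent with our results. We know of no earlier cleaner that bounds the malicious share for arbitrary corpora and retrievers without restricting the attacker's documents or their number.

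\subsection{Techniques}
\myparatight{Filtering injected data} Learning with abstention tolerates arbitrary injected inputs while rejecting few clean ones~\citep{gkkm,ghms}. It controls prediction errors, whereas we control the injected share of many small overlapping sets. \citet{gssv} filter a sample so that its low-degree moments are controlled by a reference distribution. Charging removed good points to removed bad points is the standard invariant of robust filtering~\citep{dkklms}. Exponential weights are used in online admission control~\citep{aap} and online multicalibration~\citep{gupta}. Our treatment of the trusted sample follows the martingale view of adversarially robust sampling~\citep{by}, and our probing step is a Bernoulli race~\citep{dughmi}.

\myparatight{Hardness} Hiding a sparse relation in a noisy linear code is an idea of \citet{alekhnovich} that also underlies pseudorandom codes~\citep{cg}. Continuous LWE gives pseudo-Gaussian distributions~\citep{clwe}. It has been used for undetectable model backdoors~\citep{gkvz} and for hardness of agnostically learning halfspaces to small additive error~\citep{dkr,tiegel}. We need a different property: a halfspace of polynomially small mass must gain a large multiplicative factor, and the points in it must be hard to single out. Moment matching gives related lower bounds in the statistical query model~\citep{dks}. Ours holds for all polynomial-time algorithms.

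\section{Problem Formulation}\label{sec:problem}

Documents $x_1,\dots,x_T$ are submitted, each of them benign or malicious. User questions follow a distribution $\pi$ on a countable set $Q$. For a question $q$, the retriever gives submission $t$ a \emph{key} $R_q(t)\in\{1,\dots,L\}$ and returns the $N$ stored documents with the largest keys. The key is an arbitrary fixed function of $(q,x_t,t)$, and different submissions have different keys. For example, 32-bit scores with ties broken by arrival order give $L\le 2^{32}T$. This covers dense, lexical and cross-encoder scoring.

\subsection{Threat Model}

\myparatight{Attacker's goal} The attacker wants a high \emph{Precision}, which is the malicious fraction of the top $N$ documents.

\myparatight{Attacker's background knowledge and capability} At step $t$, the attacker chooses $x_t$ and whether it is benign or malicious. We let the attacker choose the benign documents too, so that nothing is assumed about their distribution. The attacker is computationally unbounded. It knows the retriever, $\pi$, the cleaner, and everything that happened before step $t$, including all random choices.

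\myparatight{Defender's background knowledge} Once a benign document has been chosen, a fresh coin \emph{marks} it with a known probability $\rho\le 1/2$. Malicious documents are never marked. The defender knows $T$, sees each document and its mark, and can sample from $\pi$ and compute keys.

\myparatight{Defender's goal and capability} The defender \emph{admits} or \emph{removes} each unmarked document. It wants low Precision and few benign removals. Marked documents may be stored or discarded, and our results hold either way.

\myparatight{The offline case} A special case is a list of documents, with their types, that is fixed independently of the marks and given to the cleaner at once. Here we can use ranks within the list as keys, so $L=T$.

\myparatight{Sources of marks} Marks arise when a reliable but expensive check is applied to a random $\rho$-fraction of the submissions. They also arise from a separate clean sample. Suppose that the benign corpus and the clean sample are independent i.i.d.\ samples of Poisson size from one distribution, and that the attacker sees neither. Marking the clean sample and shuffling it into the database gives the offline case.

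\section{Our \name{}}

\subsection{Motivation}
For a question $q$ and a threshold $\theta\in\{1,\dots,L\}$, define the \emph{result set}
\[
H_{q,\theta}=\{t: R_q(t)\ge\theta\}.
\]
Whatever the cleaner removes, the top $N$ documents for $q$ are the stored members of some result set. It therefore suffices to keep the ratio of unmarked to marked documents near $(1-\rho)/\rho$ in every result set.

There are three obstacles. First, removals in one result set change the counts in all the sets that overlap it. We handle this by putting marked and unmarked documents through the same test and counting only those that pass. Second, closing a result set once it is too full would let a small attack shut out many benign documents. We instead reject with a probability chosen so that benign removals are paid for by malicious ones. Third, there are too many questions to track, and an attacker could avoid any known subset. We therefore sample questions anew for each document.

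Given $\eta,\nu\in(0,1]$, set
\begin{equation}\label{eq:params}
\sigma=\frac{\rho}{1-\rho},\qquad b=\frac{\eta}{4},\qquad a=\frac{\sigma b}{1+b},\qquad W_0=ab\nu,\qquad K=\frac{4aT}{\nu}.
\end{equation}
\name{} processes the documents in order.

\subsection{Step I: Weighting Result Sets}
Consider the members of $H_{q,\theta}$ that passed the test in steps $1,\dots,t$. Let $A_{q,\theta}(t)$ count the unmarked ones and $V_{q,\theta}(t)$ the marked ones. Define
\[
W_{q,\theta}(t)=W_0\,(1+a)^{A_{q,\theta}(t)}(1-b)^{V_{q,\theta}(t)},\qquad
W_q(t)=\frac1L\sum_{\theta=1}^{L}W_{q,\theta}(t).
\]
A question $q$ is \emph{live} at step $t$ if $W_q(j)\le K$ for all $j<t$. Its \emph{charge} on $x_t$ is
\[
c_q(t)=\one\{q\text{ is live at step }t\}\cdot\frac1L\sum_{\theta\le R_q(t)}W_{q,\theta}(t-1)\ \in[0,K].
\]
A charge is computed from the history only when Step II asks for it.

\subsection{Step II: Probing with Random Questions}
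Ignoring the mark of $x_t$, repeat the following with fresh randomness until it stops.
\begin{enumerate}[itemsep=1pt, topsep=2pt]
\item With probability $1/(1+K)$, stop and declare that $x_t$ \emph{passes}.
\item Otherwise draw $q\sim\pi$. With probability $c_q(t)/K$, stop and declare that $x_t$ \emph{fails}.
\end{enumerate}

\subsection{Step III: Admitting Documents}
An unmarked document is admitted if it passes and removed if it fails. Every document that passes is recorded with its mark for later use in Step I. Decisions are never revised.

\section{Theoretical Analysis}

\myparatight{Notations} Let $\FP$ and $\TP$ be the numbers of unmarked benign documents and of malicious documents that are removed. The false positive rate $\FPR$ is the expected fraction of the unmarked benign documents that are removed, where the fraction is $0$ if there are none.

\subsection{Definitions}

\begin{definition}[\textit{Hijacked Question}]
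A question $q$ is \emph{$(\eta,\Delta)$-hijacked} if, after some step and for some $N$, its top $N$ stored documents include more than $\eta N+\Delta$ malicious ones.
\end{definition}

\begin{definition}[\textit{Subexponential LWE}]\label{def:lwe}
For a dimension $\ell$, let $p$ be the least prime with $p\ge\ell^2$, and let $\chi$ be the law of an $\mathcal N(0,\ell)$ variable rounded to the nearest integer. LWE samples are pairs $(\va_i,\langle\vs,\va_i\rangle+e_i \bmod p)$, where $\vs$ and the $\va_i$ are uniform in $\Z_p^\ell$, $e_i\sim\chi$, and all are independent. The assumption $\mathrm{LWE}_\beta$ says that, for all large $\ell$, no circuit of size at most $2^{\ell^\beta}$ distinguishes a list of LWE samples from a list of uniform pairs with advantage more than $2^{-\ell^\beta}$.
\end{definition}

These parameters lie in the range of the worst-case reduction of \citet{regev}, and the best known attacks on them take time exponential in $\ell$. Only Theorem~\ref{thm:lwe} uses this assumption.

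\subsection{Security of \name{}}

\begin{theorem}[\textit{Security against Adaptive Attackers}]\label{thm:main}
Let $\rho\in(0,1/2]$ and $\eta,\nu\in(0,1]$, and put
\[
\Delta=\frac{4}{\rho\eta}\ln\frac{32L^2T}{\eta\nu^3}.
\]
For every retriever, question distribution $\pi$ and attacker in the model of Section~\ref{sec:problem}, \name{} satisfies the following.
\begin{enumerate}[label=(\roman*), itemsep=1pt, topsep=2pt]
\item The expected $\pi$-measure of the set of $(\eta,\Delta)$-hijacked questions is at most $\nu$.
\item $\E[\FP]\le(4/\eta)\,\E[\TP]+\nu$.
\item It samples at most $T^2/\nu$ questions in expectation. Each needs at most $T$ key evaluations and $\mathrm{poly}(T,\log L)$ arithmetic operations.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}[\textit{Protecting Every Question}]\label{cor:all}
Consider the offline case with a finite set $Q$, and let $\delta\in(0,1]$. Run \name{} with $\pi$ uniform on $Q$ and $\nu=\delta/|Q|$. With probability at least $1-\delta$, for all $q\in Q$ and all $N$,
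\[
\mathrm{Precision}\le\eta+\frac{4}{\rho\eta N}\ln\frac{32\,T^3|Q|^3}{\eta\delta^3}.
\]
\end{corollary}
\begin{proof}
Take $L=T$. By Theorem~\ref{thm:main}(i), the expected number of hijacked questions is at most $\delta$.
\end{proof}

\myparatight{Remarks} The attacker's budget enters $\Delta$ only through logarithms of $T$, so the bound holds even when most submissions are malicious. Without an attack, part (ii) shows that no unmarked document is removed, except with probability $\nu$.

The charge generalizes clique counting. Put $\omega_j=a$ for an unmarked document and $\omega_j=-b$ for a marked one. While all questions are live, expanding the weights gives
\[
\E_{q\sim\pi}[c_q(t)]=W_0\sum_{C}\Bigl(\prod_{j\in C}\omega_j\Bigr)\Pr_{q,\theta}\bigl[C\cup\{t\}\subseteq H_{q,\theta}\bigr],
\]
where $\theta$ is uniform and $C$ ranges over sets of earlier documents that passed. CleanBase asks whether a document lies in a triangle. \name{} takes a signed count over groups of all sizes, each weighted by how often it is retrieved together with the document.

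\subsection{Limits of Any Cleaner}

\begin{theorem}[\textit{Lower Bound on Precision}]\label{thm:lower}
Let $\rho\in[0,1/2]$, $\gamma\in(0,1]$, $T\ge100N^2$ and $|Q|\ge100\,Te^{2\rho\gamma^2N}$, with $Q$ finite. There are a retriever on $T$ documents and a randomized offline attack, with at most $N$ malicious documents and a uniform target in $Q$, for which the following holds. Let a cleaner see all keys and marks, with unlimited computation. If it removes at most $\varepsilon(1-\rho)T$ unmarked documents in expectation when all documents are benign, then the expected Precision of the attack on its target is at least $\gamma(0.9-\varepsilon)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\myparatight{Remarks} Taking $\rho=0$ and $\gamma=1$ shows that, without marks, the keys alone cannot guarantee low Precision. Now let $\rho>0$, $T\ge100N^2$, $|Q|\ge(100T)^2$ and $\varepsilon=1/2$. Apply Theorem~\ref{thm:lower} with $\gamma=\min\{1,\sqrt{\ln|Q|/(4\rho N)}\}$, and Corollary~\ref{cor:all} with $\eta=\gamma$ and $\delta=1/T$. Together they show that the best expected Precision, in the worst case over retrievers and attacks, is
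\[
\Theta\Bigl(\min\Bigl\{1,\sqrt{\tfrac{\ln|Q|}{\rho N}}\Bigr\}\Bigr).
\]

Corollary~\ref{cor:all} spends time proportional to $|Q|$. One might hope that the geometry of dense retrieval allows a polynomial-time shortcut. The next theorem rules this out in the simplest geometric model. As usual, algorithms handle real numbers to polynomially many bits.

\begin{theorem}[\textit{Hardness of Protecting Every Question}]\label{thm:lwe}
Fix $\beta\in(1/2,1)$, $0<c<2-1/\beta$ and $\alpha\in(0,1)$, and assume $\mathrm{LWE}_\beta$. Let $n\to\infty$ with $n^\alpha\le d\le n$ and $1\le N\le n^{1-\alpha}$, and put $J=\exp((\ln n)^c)$. Let the benign documents be $n$ independent $\mathcal N(0,I_d)$ embeddings, marked with $\rho=1/2$ and ranked by dot product.

There are a set $Q$ of at most $n^{\ln n}$ unit vectors and a polynomial-time attacker with the following properties. The attacker receives a secret uniform target $q\in Q$, does not see the corpus, and outputs $B=\lceil n/J\rceil$ embeddings.
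\begin{enumerate}[label=(\roman*), itemsep=1pt, topsep=2pt]
\item Every polynomial-time test has advantage $o(1)$ in distinguishing these embeddings from $B$ independent standard Gaussians.
\item Let any polynomial-time cleaner receive all $n+B$ documents in random order with their marks, and let $\FPR$ be its false positive rate on this input. With probability at least $1-\FPR-o(1)$, the Precision on $q$ after cleaning is at least $1-J^{-1/2}$.
\end{enumerate}
Both statements also hold for a target drawn uniformly from the unit sphere.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lwe}.
\end{proof}

\myparatight{Remarks} This obstacle is purely computational. On the same instance with the finite set $Q$, take $\eta=1/\ln n$ and $\delta=1/n$ in Corollary~\ref{cor:all}. Then \name{} runs in expected time $n^{O(\log n)}$ and has $\FPR=o(1)$. With probability at least $1-1/n$, it has Precision $O(1/\ln n)$ on every question for all $N\ge(\ln n)^4$. Thus for $(\ln n)^4\le N\le n^{1-\alpha}$, quasi-polynomial time achieves Precision $o(1)$, while polynomial time with $\FPR=o(1)$ leaves Precision $1-o(1)$. In particular, under $\mathrm{LWE}_\beta$, no cleaner achieves parts (i) and (ii) of Theorem~\ref{thm:main} in time polynomial in its input size and $\log(1/\nu)$.

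\section{Discussion and Limitations}\label{sec:discussion}

\myparatight{Size of the parameters} We have not optimized constants or run experiments. For $\rho=1/2$, $\eta=1/4$, $T=L=10^6$ and $\nu=10^{-6}$, Theorem~\ref{thm:main} gives $\Delta\approx2{,}800$, so it certifies a benign majority only for $N$ above roughly $11{,}000$. The running-time bound is also impractical at this scale. Theorem~\ref{thm:lower} shows that no cleaner has a comparable worst-case guarantee for small $N$ and a large question space.

\myparatight{The trusted sample} \name{} needs marks, sampled questions and access to the retriever, none of which CleanBase needs. The marks must be a random sample of the benign documents. A list of trusted sites that omits whole topics does not meet this condition.

\myparatight{What is protected} We bound the malicious share of the results. We do not detect every malicious document, and a single one can mislead an undefended LLM, so robust aggregation is still needed. An attacker who floods a question may also cause relevant benign documents to be removed, within the total allowed by Theorem~\ref{thm:main}(ii). Theorem~\ref{thm:main} does not protect an individual question whose probability is below $\nu$.

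\myparatight{Scope of the hardness result} The attack in Theorem~\ref{thm:lwe} is asymptotic, chooses embeddings rather than text, and inserts $n^{1-o(1)}$ documents. We do not know whether LWE gives such an attack with $n^{0.99}$ insertions.

\section{Conclusion and Future Work}
With a trusted random sample, a knowledge database can be cleaned in expected polynomial time so that almost all questions have mostly benign results once $N$ is large enough, whatever an adaptive attacker submits. In the worst case, protecting every question requires $N$ to grow with the logarithm of the number of questions. Under subexponential LWE it also requires superpolynomial time. Natural next steps are practical versions of \name{}, tolerance to forged marks, and hardness for smaller attack budgets.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Note that $\rho\le\sigma\le1$ and $a\le b\le1/4$. We use Ville's inequality: a nonnegative martingale started at $1$ ever reaches $y$ with probability at most $1/y$.

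\myparatight{The probability of passing} Condition on the history before step $t$ and on the attacker's choice at step $t$. Put $P_t=\E_{q\sim\pi}[c_q(t)]$. The probability $w_t$ that $x_t$ passes satisfies
\[
w_t=\frac1{1+K}+\frac K{1+K}\Bigl(1-\frac{P_t}K\Bigr)w_t .
\]
Hence $w_t=1/(1+P_t)$, which we use in the form
\begin{equation}\label{eq:key}
w_tP_t=1-w_t .
\end{equation}
Under the same conditioning, passing is independent of the mark.

\myparatight{A potential function} Let $\overline W_q(t)$ be $W_q(t)$ frozen at the first time it exceeds $K$, and let $\Psi_t=\E_{q\sim\pi}[\overline W_q(t)]$. Then $\Psi_0=W_0\le K$. At step $t$, the potential rises by $aP_t$ if $x_t$ passes and is unmarked, falls by $bP_t$ if $x_t$ passes and is marked, and is otherwise unchanged.

If $x_t$ is malicious, then by \eqref{eq:key} the expected change is $a(1-w_t)$. This is $a$ times the probability that $x_t$ is removed. If $x_t$ is benign, we use $\rho b=(1-\rho)(1+b)a$ to write the expected change as
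\[
w_tP_t\bigl((1-\rho)a-\rho b\bigr)=-ab\,(1-\rho)(1-w_t).
\]
This is $-ab$ times the probability that $x_t$ is unmarked and removed. Summing over $t$ gives
\begin{equation}\label{eq:potential}
0\le\E[\Psi_T]=W_0+a\,\E[\TP]-ab\,\E[\FP].
\end{equation}
Dividing by $ab$ proves (ii).

\myparatight{Few questions become heavy} Call $q$ \emph{heavy} if $W_q(t)>K$ for some $t\le T$. Then $\overline W_q(T)>K$. By \eqref{eq:potential}, $\E[\Psi_T]\le W_0+aT\le2aT$. The expected $\pi$-measure of the heavy questions is therefore at most $2aT/K=\nu/2$.

Write $A_{q,\theta}=M_{q,\theta}+U_{q,\theta}$, where $M$ counts the malicious documents and $U$ the benign ones. We drop the arguments $q,\theta,t$ when they are clear. If $q$ is not heavy, then $W_{q,\theta}(t)\le LK$ for all $\theta$ and $t$. Taking logarithms,
\begin{equation}\label{eq:first}
A\ln(1+a)\le V\ln\frac1{1-b}+\ln\frac{16LT}{\eta\nu^2}.
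\end{equation}

\myparatight{Marked documents witness benign ones} Let $a'=\sigma b/(1-b)\le1/3$. For fixed $q$ and $\theta$, define
\[
Y_t=(1-a')^{U_{q,\theta}(t)}(1-b)^{-V_{q,\theta}(t)} .
\]
This process changes only when a benign member of $H_{q,\theta}$ passes. Given that event, the document is marked with probability $\rho$, so the expected multiplier is
\[
(1-\rho)(1-a')+\frac\rho{1-b}=1-(1-\rho)a'+\frac{\rho b}{1-b}=1 .
\]
Thus $Y_t$ is a nonnegative martingale. Call $q$ \emph{unlucky} if $Y_t\ge2L/\nu$ for some $\theta$ and $t$. By Ville's inequality and a union bound over $\theta$, each $q$ is unlucky with probability at most $\nu/2$. The expected $\pi$-measure of the unlucky questions is thus at most $\nu/2$. If $q$ is not unlucky, then for all $\theta$ and $t$,
\begin{equation}\label{eq:second}
V\ln\frac1{1-b}\le U\ln\frac1{1-a'}+\ln\frac{2L}\nu .
\end{equation}

\myparatight{Combining the bounds} Suppose that $q$ is neither heavy nor unlucky. Adding \eqref{eq:first} and \eqref{eq:second} gives
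\[
A\ln(1+a)\le U\ln\frac1{1-a'}+\Lambda,\qquad \Lambda=\ln\frac{32L^2T}{\eta\nu^3}.
\]
We have $\ln(1+a)\ge a/(1+a)$ and $a'\le\ln\frac1{1-a'}\le a'/(1-a')$. Since $\sigma\le1$,
\[
\frac{\ln(1+a)}{\ln\frac1{1-a'}}\ge\frac a{a'}\cdot\frac{1-a'}{1+a}
\ge\frac{1-b}{1+b}\cdot\frac{1-2b}{1-b}\cdot\frac{1+b}{1+2b}\ge1-4b=1-\eta .
\]
Hence $U\ge(1-\eta)A-\Lambda/a'$. As $a'\ge\rho\eta/4$, we obtain $M\le\eta A+\Delta$ for all $\theta$ and $t$.

The admitted documents among the top $N$ stored documents are exactly the admitted members of some $H_{q,\theta}$, whether or not marked documents are stored. For that $\theta$ we have $A\le N$. So $q$ is not hijacked, which proves (i).

\myparatight{Running time} Each round of Step II stops before sampling with probability $1/(1+K)$. One document therefore uses at most $K\le T/\nu$ questions in expectation. To compute $c_q(t)$, evaluate the keys of $x_t$ and of the recorded documents. These keys split $\{1,\dots,L\}$ into at most $T+1$ intervals, and every $W_{q,\theta}(j)$ with $j<t$ is constant in $\theta$ on each interval. Replaying the history on these intervals determines liveness and the charge. This proves (iii). \qed

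\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For each $q\in Q$, choose an independent uniform $N$-subset $C_q$ of the $T$ documents. The retriever ranks $C_q$ above the other documents, and orders each of the two parts by index. The attack picks a uniform target $q$ and makes each member of $C_q$ malicious independently with probability $\gamma$. All other documents are benign. Each member of $C_q$ is then marked with probability $\rho(1-\gamma)$.

We compare two experiments. Each produces the sets $(C_q)$, a distinguished document $i$, and the marks.
\begin{itemize}[itemsep=1pt, topsep=2pt]
\item In experiment 0, all documents are benign, and $i$ is a uniform document conditioned to be unmarked.
\item In experiment 1, the attack takes place, and $i$ is a uniform member of $C_q$ conditioned to be malicious.
\end{itemize}
Let $l_j$ be the likelihood ratio of $\mathrm{Bernoulli}(\rho(1-\gamma))$ to $\mathrm{Bernoulli}(\rho)$ at the mark of document $j$, with $l_j=1$ if $\rho=0$. In experiment 0, for $j\ne i$, we have $\E[l_j]=1$ and $\E[l_j^2]=1+\xi$, where $\xi=\gamma^2\rho/(1-\rho)\le2\rho\gamma^2\le1$. The density of experiment 1 with respect to experiment 0 is
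\[
D=\frac1{|Q|}\sum_{q\in Q}\frac TN\,\one\{i\in C_q\}\prod_{j\in C_q\setminus\{i\}}l_j .
\]
Let $X$ be the size of the intersection of two independent uniform $(N-1)$-subsets of a set of size $T-1$. Then
\[
\E(1+\xi)^X=\sum_{j\ge0}\xi^j\,\E\binom Xj\le\sum_{j\ge0}\xi^j\binom{N-1}j\Bigl(\frac NT\Bigr)^j\le e^{\xi N^2/T}.
\]
Separating equal and distinct pairs of questions in $D^2$ gives
\[
\E_0[D^2]\le\frac{T(1+\xi)^{N-1}}{N|Q|}+\E(1+\xi)^X\le0.01+e^{0.01}<1.03 .
\]
The total variation distance between the experiments is thus at most $\frac12\sqrt{0.03}<0.1$. The sets $(C_q)$ have the same law in both, so we can fix them such that the conditional distance is below $0.1$. This choice does not depend on the cleaner.

In experiment 0, the cleaner removes $i$ with probability at most $\varepsilon$. In experiment 1, it therefore keeps $i$ with probability at least $0.9-\varepsilon$. The expected number of surviving malicious documents is $\gamma N$ times this probability. They all lie in $C_q$, so they all remain in the top $N$. \qed

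\section{Proof of Theorem~\ref{thm:lwe}}\label{app:lwe}

The attacker encodes LWE samples as Gaussian coordinates and hides sparse linear relations among them. These relations make it unusually likely that the hidden coordinates are all large at once, which places the document high in the ranking for the target. Pseudorandomness shows that a cleaner cannot remove malicious documents more often than benign ones. It does not by itself stop the cleaner from removing the few that rank highly. Lemma~\ref{lem:removal} closes that gap. Throughout, $n$ is sufficiently large and $\overline\Phi$ is the standard Gaussian upper tail.

\subsection{The Attack}

\myparatight{Parameters} Fix $\lambda$ with $1/\beta<\lambda<2-c$. Let $\ell=\lceil(\ln n)^\lambda\rceil$, and take $p\in[\ell^2,2\ell^2]$ and $\chi$ from Definition~\ref{def:lwe}. Define $\tau$ by $\overline\Phi(\tau)=N/(nJ)$. Then $n^{-2}\le\overline\Phi(\tau)\le n^{-\alpha}$ and $\tau^2=\Theta(\ln n)$. Let $\kappa$ be the least even integer that is at least $4\ell\ln p/(\alpha\ln n)$, so that $\kappa=\Theta((\ln n)^{\lambda-1}\ln\ln n)$. Put
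\[
r=\Bigl\lfloor\frac{\tau^2}{8\kappa\ln p}\Bigr\rfloor,\qquad k=\kappa r,\qquad u=\frac\tau{\sqrt k},\qquad d_0=\Bigl\lfloor\frac dk\Bigr\rfloor,\qquad\zeta=n^{-\alpha/2}.
\]
Since $1<\lambda<2$, we have $r\to\infty$, $\kappa\le\ell/2$ and $k\le\ln n\le p/2$. Also $p^\ell\le n^{\alpha\kappa/4}$ and $\kappa\ge2$. It follows that
\begin{equation}\label{eq:sizes}
8\ln p\le u^2\le16\ln p,\qquad p^{18}/d_0\le\zeta,\qquad p^\ell\,(p^{16}/d_0)^\kappa\le\zeta .
\end{equation}

\myparatight{Questions} Divide the first $kd_0$ coordinates into $r$ \emph{groups}, each made of $\kappa$ \emph{blocks} of $d_0$ coordinates. A \emph{selection} $S$ contains one coordinate from each block, and $S_g$ is its part in group $g$. Let $v_S=\one_S/\sqrt k$, and let $Q$ be the set of all $v_S$. Then $|Q|=d_0^k\le n^{\ln n}$.

\myparatight{Encoding} Partition $\mathbb R$ into intervals $I_y$, $y\in\Z_p$, each of Gaussian measure $1/p$, with $I_0=[z,\infty)$. Then $z\le\sqrt{2\ln p}\le u/2$. To \emph{encode} a symbol $y$, sample a standard Gaussian conditioned on $I_y$. A uniform symbol is encoded as a standard Gaussian.

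\myparatight{Malicious documents} Given the target $v_S$, the attacker draws a vector $\va_i\in\Z_p^\ell$ for each of the $kd_0$ coordinates, uniformly subject to
\begin{equation}\label{eq:plant}
\sum_{i\in S_g}\va_i=0\qquad(g=1,\dots,r).
\end{equation}
Using these vectors, it generates $B$ documents independently. For each document it draws uniform $\vs_1,\dots,\vs_r\in\Z_p^\ell$. Coordinate $i$ in group $g$ encodes $\langle\vs_g,\va_i\rangle+e_i \bmod p$, with a fresh $e_i\sim\chi$. Coordinates outside the groups are independent standard Gaussians. In the rest of this appendix, $x_i$ denotes coordinate $i$ of a document $x$.

\subsection{Many Malicious Documents Rank Highly}

Define
\[
E_S=\{x:\ \langle x,v_S\rangle\ge\tau\text{ and }x_i\in I_0\text{ for all }i\in S\},
\]
and let $\vartheta$ be its standard Gaussian measure. For independent $e_i\sim\chi$, put
\[
\Gamma=p\cdot\Pr[e_1+\dots+e_\kappa\equiv0\bmod p],\qquad\mu=\Gamma^r\vartheta .
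\]

\begin{lemma}\label{lem:density}
Let $j\ge1$, and let $(y_1,\dots,y_j)$ be uniform among the vectors in $\Z_p^j$ with a given sum $y$. Encode each $y_i+e_i$, with independent $e_i\sim\chi$. On $I_0^j$, the resulting vector has a constant density with respect to the standard Gaussian measure. This density is at most $p$, and it equals $\Gamma$ if $j=\kappa$ and $y=0$.
\end{lemma}
\begin{proof}
All symbols vanish with probability $p^{1-j}\Pr[e_1+\dots+e_j\equiv-y]$. Given that event, the encoded vector has density $p^j$ on $I_0^j$.
\end{proof}

\begin{lemma}\label{lem:mass}
We have $\vartheta\ge\overline\Phi(\tau)/2$ and $\Gamma^r\ge J^4$. With probability $1-o(1)$ over the vectors $\va_i$, the number of malicious documents in $E_S$ has conditional law $\mathrm{Bin}(B,\mu)$.
\end{lemma}
\begin{proof}
For a standard Gaussian $x$ and $i\in S$, write $x_i=\langle x,v_S\rangle/\sqrt k+x_i'$. The variables $x_i'$ are centered Gaussians of variance at most $1$, and they are jointly independent of $\langle x,v_S\rangle$. If $\langle x,v_S\rangle\ge\tau$ and $x_i'\ge-u/2$, then $x_i\ge u/2\ge z$. By \eqref{eq:sizes}, $\Pr[x_i'<-u/2]\le e^{-u^2/8}\le1/p$. Hence $\vartheta\ge(1-k/p)\overline\Phi(\tau)\ge\overline\Phi(\tau)/2$.

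A sum of $\kappa/2$ independent draws from $\chi$ is symmetric and has variance at most $(\kappa/2)(\sqrt\ell+1/2)^2\le\ell^2$. By Chebyshev's inequality, it lies in a fixed set of at most $5\ell$ integers with probability at least $3/4$. By symmetry and Cauchy--Schwarz, two independent such sums cancel with probability at least $(3/4)^2/(5\ell)\ge1/(9\ell)$. So $\Gamma\ge\ell/9\ge p^{1/3}$. Since $2-\lambda>c$,
\[
\ln\Gamma^r\ge\frac{r\ln p}3\ge\frac{\tau^2}{48\kappa}=\Omega\Bigl(\frac{(\ln n)^{2-\lambda}}{\ln\ln n}\Bigr)\ge4(\ln n)^c .
\]

In each group, the first $\kappa-1$ selected vectors $\va_i$ are independent and uniform. They are linearly independent in every group, except with probability at most $rp^{\kappa-\ell}=o(1)$. In that case, for a uniform $\vs_g$, the vector $(\langle\vs_g,\va_i\rangle)_{i\in S_g}$ is uniform among vectors with sum $0$. Applying Lemma~\ref{lem:density} to each group shows that each document lies in $E_S$ with probability $\Gamma^r\vartheta=\mu$.
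\end{proof}

\subsection{The Documents Are Pseudorandom}

We consider three ways to generate the $B$ documents. The \emph{real} experiment is the attack with a uniform $S$. The \emph{unplanted} experiment is the same, except that the $\va_i$ are uniform without the constraint \eqref{eq:plant}. The \emph{ideal} experiment uses independent standard Gaussians.

\begin{lemma}\label{lem:pseudo}
The acceptance probabilities of any polynomial-time test in the three experiments differ by $o(1)$. Moreover, in the unplanted experiment, the cleaner removes the first malicious document with probability at most $\FPR+o(1)$.
\end{lemma}
\begin{proof}
The density of the real vectors $(\va_i)$ with respect to uniform ones is
\[
\prod_{g=1}^r\Bigl(\frac{p^\ell}{d_0^\kappa}\sum_{S_g}\one\Bigl\{\sum_{i\in S_g}\va_i=0\Bigr\}\Bigr).
\]
Within a group, the indicators have mean $p^{-\ell}$ and are pairwise independent, because each of two distinct selections contains a coordinate that the other lacks. By \eqref{eq:sizes}, the second moment of the density is at most $(1+p^\ell/d_0^\kappa)^r\le(1+\zeta)^r=1+o(1)$. The real and unplanted experiments are therefore at total variation distance $o(1)$.

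To pass from the unplanted experiment to the ideal one, replace the symbols by uniform ones for one document and one group at a time. A distinguisher for one replacement gives an LWE distinguisher. It uses $\kappa d_0$ challenge pairs as the vectors $\va_i$ of that group and the symbols of that document, and it generates everything else itself. Since $\lambda\beta>1$, we have $2^{\ell^\beta}=n^{\omega(1)}$. So $\mathrm{LWE}_\beta$ applies, and the total advantage is at most $Br\,2^{-\ell^\beta}=o(1)$.

For the second claim, consider two tests that add benign documents and marks, shuffle, and run the cleaner. One accepts if the first of the $B$ given documents is removed. The other accepts if a uniformly chosen unmarked benign document is removed. In the ideal experiment all unmarked documents are exchangeable, so the two acceptance probabilities differ by at most $2^{-n}$. In the real experiment the second test accepts with probability $\FPR$. The first claim, applied to both tests, finishes the proof.
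\end{proof}

This proves part (i) of the theorem.

\subsection{Highly Ranked Documents Cannot Be Singled Out}

\begin{lemma}\label{lem:removal}
In the real experiment, the first malicious document $x$ satisfies
\[
\Pr[x\in E_S\text{ and }x\text{ is removed}]\le\mu\,(\FPR+o(1)).
\]
\end{lemma}
\begin{proof}
In the unplanted experiment, define
\[
F_S=p^{\ell r}\,\one\{\eqref{eq:plant}\text{ holds for }S\}\,\one\{x\in E_S\},\qquad F=d_0^{-k}\sum_SF_S .
\]
For a fixed $S$, the real experiment is the unplanted one conditioned on \eqref{eq:plant}, an event of probability $p^{-\ell r}$. The cleaner is not given $S$. The probability in the lemma therefore equals $\E[F\cdot\one\{x\text{ is removed}\}]$, computed in the unplanted experiment. We show that $F$ is close to the constant $\mu$.

Let $\vs_1,\dots,\vs_r$ be the secrets used for $x$. They are independent of the $\va_i$, so the event that one of them is zero contributes at most $rp^{-\ell}$ to the expectation. This is $o(\mu)$, since $\mu\ge n^{-2}/2$ and $p^{\ell}=n^{\omega(1)}$.

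Now condition on arbitrary nonzero values of these secrets. The pairs $(\va_i,x_i)$ are then independent across $i$, and each $x_i$ is a standard Gaussian. If some vectors $\va_i$ in group $g$ are conditioned on their sum, their inner products with $\vs_g$ are uniform subject to the corresponding sum. Lemma~\ref{lem:density} thus applies, and it gives $\E[F_S]=\mu$ for every $S$.

To bound the variance, put $\psi(y)=e^{uy-u^2/2}\one\{y\in I_0\}$. For a standard Gaussian argument, $\E[\psi]\le1$ and $\E[\psi^2]\le e^{u^2}\le p^{16}$. Since $\one\{\langle x,v_S\rangle\ge\tau\}\le e^{\tau\langle x,v_S\rangle-\tau^2}$ and $ku^2=\tau^2$,
\[
F_S\le e^{-\tau^2/2}\prod_{g=1}^rG(S_g),\qquad G(S_g)=p^\ell\,\one\Bigl\{\sum_{i\in S_g}\va_i=0\Bigr\}\prod_{i\in S_g}\psi(x_i).
\]
Suppose that $S_g$ and $S_g'$ share exactly $h$ coordinates. We claim that
\begin{equation}\label{eq:overlap}
\E[G(S_g)G(S'_g)]\le\Gamma^2m_h,\qquad m_h=\begin{cases}p^{18h}&\text{if }0\le h<\kappa,\\ p^{\ell+16\kappa}&\text{if }h=\kappa.\end{cases}
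\end{equation}
Each case follows from Lemma~\ref{lem:density} and $\Gamma\ge1$.
\begin{itemize}[itemsep=2pt, topsep=2pt]
\item If $h=0$, the two factors are independent, and each has mean $\Gamma(\E[\psi])^\kappa\le\Gamma$.
\item If $0<h<\kappa$, condition on the $h$ shared pairs, which makes the factors independent. In each factor, the indicator prescribes the sum of the other $\kappa-h$ vectors, an event of probability $p^{-\ell}$. So each factor has conditional mean at most $p\prod_{i\in S_g\cap S_g'}\psi(x_i)$. The expectation is at most $p^2(\E[\psi^2])^h\le p^{18h}$.
\item If $h=\kappa$, the expectation equals $p^\ell\,\Gamma\,(\E[\psi^2])^\kappa\le\Gamma p^{\ell+16\kappa}$.
\end{itemize}

If $S$ and $S'$ are disjoint, then $F_S$ and $F_{S'}$ are independent. Otherwise their covariance is at most $\E[F_SF_{S'}]$. Two independent uniform selections agree on exactly a given set of $j$ blocks with probability at most $d_0^{-j}$. Different groups are independent, so \eqref{eq:overlap} and \eqref{eq:sizes} give
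\begin{align*}
\mathrm{Var}(F)&\le e^{-\tau^2}\Gamma^{2r}\Bigl[\Bigl(\sum_{h=0}^\kappa\binom\kappa h\frac{m_h}{d_0^h}\Bigr)^r-1\Bigr]\\
&\le e^{-\tau^2}\Gamma^{2r}\Bigl[\bigl((1+\zeta)^\kappa+\zeta\bigr)^r-1\Bigr]=e^{-\tau^2}\Gamma^{2r}\cdot O(k\zeta).
\end{align*}
On the other hand, $\mu\ge\Gamma^r\overline\Phi(\tau)/2=\Omega(\Gamma^re^{-\tau^2/2}/\tau)$. Hence $\mathrm{Var}(F)/\mu^2=O(\tau^2k\zeta)=o(1)$, and $\E|F-\mu|=o(\mu)$ uniformly over the nonzero secrets. Averaging over the secrets,
\[
\E[F\cdot\one\{x\text{ is removed}\}]\le\mu\Pr_{\text{unplanted}}[x\text{ is removed}]+o(\mu).
\]
Lemma~\ref{lem:pseudo} completes the proof.
\end{proof}

\subsection{Completing the Proof}

Put $\xi=J^{-1/2}$. By Lemma~\ref{lem:mass},
\[
B\mu\ge\frac nJ\cdot J^4\cdot\frac N{2nJ}=\frac{J^2N}2 .
\]
Let $X$ be the number of malicious documents in $E_S$, and let $X'$ be the number of those that are removed. Since $\xi^2B\mu\to\infty$, Lemma~\ref{lem:mass} and Chebyshev's inequality give $X\ge(1-\xi/2)B\mu$ with probability $1-o(1)$. The malicious documents are exchangeable, so Lemma~\ref{lem:removal} gives $\E[X']\le B\mu(\FPR+o(1))$. By Markov's inequality, $X'\le(1-\xi)B\mu$ with probability at least $1-\FPR-o(1)$. When both events hold, at least $\xi B\mu/2\ge N$ malicious documents with score at least $\tau$ survive. All of the top $N$ documents then have score at least $\tau$.

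The expected number of benign documents with score at least $\tau$, marked or not, is $n\overline\Phi(\tau)=N/J$. By Markov's inequality, there are at most $\xi N$ of them with probability at least $1-\xi$. The Precision is therefore at least $1-\xi$ with probability at least $1-\FPR-o(1)$. This proves part (ii).

Finally, let the target $q$ be uniform on the sphere. The attacker draws a uniform $S$ and a Haar-random orthogonal matrix $O$ conditioned on $Ov_S=q$, and applies $O$ to the documents constructed above. Since $q$ is uniform, $O$ is Haar-distributed and independent of $S$. The benign distribution is invariant under rotations, so the new instance is distributed as an independent random rotation of the old one. A cleaner or test for the new instance, preceded by a random rotation, is thus a polynomial-time cleaner or test for the old one with the same performance. Both parts carry over. \qed

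\end{document}
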